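# Super optimal rates for density estimation under Gaussian measurement errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the marginal density $f$ of a stationary continuous time process from $n$ observations, taken with step $\delta$ on $[0,T]$ and blurred by independent Gaussian errors of known variance. The process satisfies a Castellana-Leadbetter type bound on its bivariate densities. Its increments over a lag $v$ are of order $v^H$, with an exponential moment, and $f$ has Besov regularity $\alpha$. No mixing or Markov property is assumed. When $\delta$ is a negative power of $n$ and the noise level is proportional to $\delta^s$, $0\le s\le1$, we find the minimax integrated risk up to logarithmic factors, provided that the constants defining the class are large enough. For a fixed noise level and $\delta=T^{-\gamma}$, the parametric rate $1/T$ is attainable if $2\alpha\gamma>\kappa$ and unattainable if $2\alpha\gamma<\kappa$, where

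$$\kappa=\sup_{r=1,2,\dots}\ \min\Big\{2r+1,\ \ 2+\frac1r+\frac{(r-1)(r+\alpha)}{r^2H}\Big\}.$$

This threshold has infinitely many regimes. The upper bound is reached by a projection estimator with multiscale Hermite corrections, tuned with $\alpha$ and $H$.

*Key Words:* Castellana-Leadbetter's condition, deconvolution, Hermite polynomials, minimax rates, projection estimator, sampling.

## 1 Introduction

### 1.1 The problem and the framework

Let $X=(X_t,t\in\mathbb R)$ be a real stationary process with marginal density $f$. If its paths are irregular enough, $f$ can be estimated at the "super optimal" rate $1/T$ from a continuous record on $[0,T]$. Comte & Merlevède (2005) showed that projection estimators keep this rate on a grid of step $\delta\le T^{-1/(2\alpha)}$, where $\alpha$ is the regularity of $f$.

Their analysis requires exact measurements, and it exploits the fine oscillations of the path, which measurement errors hide. We therefore consider the observations

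$$Y_k=X_{k\delta}+\tau\varepsilon_k,\qquad k=1,\dots,n,\tag{1.1}$$

where the $\varepsilon_k$ are i.i.d. standard Gaussian variables independent of $X$, and $\tau$ is known. With independent $X_{k\delta}$'s and a fixed $\tau$, only logarithmic rates would be possible. We ask which rate is possible in (1.1), and which sampling steps preserve the rate $1/T$.

Throughout the paper, $\theta>0$, $s\in[0,1]$ and $\tau_0>0$ are fixed, and

$$\delta=n^{-1/(1+\theta)},\qquad T=n\delta=\delta^{-\theta},\qquad \tau=\tau_0\delta^s.\tag{1.2}$$

The main case is $s=0$, in which the noise does not decrease.

We write $\|\cdot\|$ for the norm of $\mathbb L_2(\mathbb R)$ and $g^*(\xi)=\int e^{i\xi x}g(x)dx$. Let $S_h$ be the space of square integrable functions whose Fourier transform vanishes outside $[-1/h,1/h]$, and let $\Pi_h$ be the orthogonal projection on $S_h$. We denote by $f_v$ the density of $(X_0,X_v)$ and set $g_v=f_v-f\otimes f$.

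**Definition 1.** *Let $\alpha>0$, $0<H<1$, $L>0$, and let $q$ be a nonincreasing integrable function on $]0,\infty[$. The class $\mathcal X=\mathcal X(\alpha,H,L,q)$ consists of the stationary processes for which $f$ and the $f_v$, $v>0$, exist and satisfy:*

**A1** *$\|f\|\le L$, and $\|f-\Pi_hf\|\le Lh^\alpha$ for $0<h\le1$.*

**A2** *$\int\sup_y|g_v(x,y)|\,dx\le q(v)$ for $v>0$.*

**A3** *$\mathbb E\exp\big(|X_v-X_0|/(Lv^H)\big)\le2$ for $0<v\le1$.*

Condition A1 describes a ball of the Besov space $\mathcal B_{\alpha,2,\infty}(\mathbb R)$. Condition A2 implies Condition WCL of Comte & Merlevède (2005). When $f$ is bounded, it follows from the conditions B1 and SB2 which they use for sampled data. Condition A3 limits the roughness of the paths. All three conditions involve only bivariate distributions. The Ornstein-Uhlenbeck process satisfies them with $H=1/2$.

Our object is the minimax risk

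$$R_n=\inf_{\bar f}\ \sup_{X\in\mathcal X}\ \mathbb E\|\bar f-f\|^2,$$

where the infimum runs over all estimators based on $Y_1,\dots,Y_n$. The constants $c,C>0$, and the rank from which a statement holds "for large $n$", may depend on $\alpha,H,L,q,\theta,s,\tau_0$, but not on the process.

### 1.2 Some bibliographic remarks

The rate $1/T$ goes back to Castellana & Leadbetter (1986). Bosq & Davydov (1999) explained it through the local time. Sampling schemes which preserve it were studied by Bosq (1998), Blanke & Pumo (2003) and Comte & Merlevède (2005). For scalar diffusions, Amorino & Gloter (2022) proved that the pointwise rate $\max(1/T,n^{-2\alpha/(2\alpha+1)})$ is minimax. All these results concern exact observations.

The logarithmic rates of Gaussian deconvolution are due to Carroll & Hall (1988) and Fan (1991). For dependent inputs we refer to Comte, Dedecker & Taupin (2008), and for continuous records to Blanke (1996).

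The closest work is that of Maillet & Szymanski (2024). They consider (1.1) for multidimensional diffusions and combine a kernel estimator with pre-averaging (see Jacod et al. (2009)). They obtain risk bounds, and conditions on the noise under which the noiseless rates persist. Their analysis relies on the diffusion structure. We know of no earlier determination of the minimax rate, or of the critical sampling step, when the noise matters.

Several of our tools come from the estimation of functionals. Unbiased estimation by Hermite polynomials, and lower bounds by priors with matching moments, were developed by Lepski, Nemirovski & Spokoiny (1999), Cai & Low (2011) and Han, Jiao & Mukherjee (2020). Kerkyacharian & Picard (1996) expanded nonlinear functionals in the Haar basis. Robins et al. (2008) truncated higher order corrections according to the product of the resolutions involved. Here these ideas have to be carried out at all orders and all time scales simultaneously. Moreover, the least favourable priors have to be stationary processes which satisfy A2 and have a smooth marginal density.

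### 1.3 Outline of the paper

Section 2 defines an explicit exponent $\beta_*$ and an estimator whose risk on $\mathcal X$ is at most of order $1/T+\delta^{2\alpha\beta_*}$, up to a logarithmic factor on the second term. Section 3 shows that no estimator does better, up to logarithms, when $L$ and $q$ are large enough. The critical sampling step follows. Section 4 describes the regimes, gives examples and states the limits of the results. The proofs are in Section 5.

## 2 A projection estimator for noisy data

### 2.1 The noiseless projection estimator

From $N$ exact observations, the projection estimator on $S_h$ is given by

$$\hat f_h^*(\xi)=\mathbf 1_{|\xi|\le1/h}\ \frac1N\sum_{k=1}^Ne^{i\xi X_{k\delta}}.$$

The following bound is the analogue, for the spaces $S_h$, of Proposition 8 in Comte & Merlevède (2005).

**Proposition 2.** *For $X\in\mathcal X$ and $0<h\le1$,*

$$\mathbb E\|\hat f_h-f\|^2\le L^2h^{2\alpha}+\frac{C}{Nh}+\frac{C}{N\delta}.$$

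Our aim is to reconstruct $\hat f_h$ from the $Y_k$'s, for $h$ as small as possible.

### 2.2 The exponents

For an integer $r\ge1$, define

$$\beta_r=\max\left\{\frac{\theta+1+2rs}{2r+2\alpha+1},\ \ \frac{\theta+r(1+2s)}{2r+2\alpha+1+\frac{(r-1)(r+\alpha)}{rH}}\right\},\tag{2.1}$$

and set

$$\beta_\infty=\lim_{r\to\infty}\beta_r=\max\Big\{s,\frac{H(1+2s)}{2H+1}\Big\},\qquad\beta_*=\inf_{r\ge1}\beta_r .$$

Note that $0<\beta_*\le\beta_\infty\le1$.

These exponents have the following meaning. Consider oscillations of the path with duration $u$, and hence with amplitude at most of order $u^H$. Their $r$-th moment contributes $(u^H/h)^r$ to the density at resolution $h$. This contribution can be estimated with variance

$$V_r(h,u)=\frac{u}{Th}\Big(\frac{\tau^2\delta}{uh^2}\Big)^r,$$

which is nonincreasing in $u$. The shortest duration $u\ge\delta$ whose contribution reaches the bias $h^\alpha$ is

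$$u_r(h)=\max\big\{\delta,\ h^{(r+\alpha)/(rH)}\big\}.$$

The resolution $\delta^{\beta_r}$ balances $V_r(h,u_r(h))$ and $h^{2\alpha}$. Indeed, for $h=\delta^\beta$,

$$V_r(h,u_r(h))=\tau_0^{2r}\,h^{2\alpha}\,\delta^{\,\theta+r(1+2s)-\Phi_r(\beta)},\tag{2.2}$$

where

$$\Phi_r(\beta)=(2r+2\alpha+1)\beta+(r-1)\min\Big\{1,\frac{(r+\alpha)\beta}{rH}\Big\}.$$

The function $\Phi_r$ is increasing, and $\beta_r$ is the solution of $\Phi_r(\beta)=\theta+r(1+2s)$.

### 2.3 The estimator and its risk

Set $\ell=\ln n$ and $h=\ell^5\delta^{\beta_*}$. Let $J$ be the smallest nonnegative integer such that $2^J\ge\tau^2/h^2$, and let $N$ be the largest multiple of $2^J$ not exceeding $n$.

For $0\le j\le J$, cut $\{1,\dots,N\}$ into consecutive blocks of length $2^j$, and let $B_j(k)$ be the block containing $k$. For a vector $y$, let $\bar y_j(k)$ be its mean over $B_j(k)$, and put $d_jy(k)=\bar y_{j-1}(k)-\bar y_j(k)$. Then

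$$y_k=\bar y_J(k)+\sum_{j=1}^Jd_jy(k).$$

We apply this notation to $(Y_k)$, $(\varepsilon_k)$ and $(X_{k\delta})$. The Hermite polynomials are defined by

$$e^{zy-z^2\sigma^2/2}=\sum_{m\ge0}\frac{z^m}{m!}\,\mathrm{He}_m(y;\sigma^2).$$

Let

$$w_j=\frac{\ell^4(2^j\delta)^H}{h},\qquad\mathcal M=\Big\{\mathbf m\in\mathbb N^J:\ \prod_{j=1}^Jw_j^{m_j}\ge\delta^{\alpha\beta_*}\Big\}.$$

For large $n$ this set is finite (see Section 5.2). If $J=0$, it contains only the empty index. Define $\check f\in S_h$ by setting, for $|\xi|\le1/h$,

$$\check f^*(\xi)=\frac1N\sum_{k=1}^N e^{i\xi\bar Y_J(k)+2^{-J}\tau^2\xi^2/2}\sum_{\mathbf m\in\mathcal M}\ \prod_{j=1}^J\frac{(i\xi)^{m_j}}{m_j!}\,\mathrm{He}_{m_j}\big(d_jY(k);2^{-j}\tau^2\big).\tag{2.3}$$

Our estimator is $\tilde f=\check f\,\min(1,n/\|\check f\|)$.

**Remark 1.** With $\mathcal M=\{0\}$, (2.3) is a deconvolution estimator applied to pre-averaged data. With $\mathcal M=\mathbb N^J$, it is the classical deconvolution estimator, whose variance grows like $e^{\tau^2/h^2}$. Our choice keeps only the terms which A3 does not already make negligible.

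**Theorem 3.** *Assume (1.1) and (1.2). For large $n$ and every $X\in\mathcal X$,*

$$\mathbb E\|\tilde f-\hat f_h\|^2\le C\delta^{2\alpha\beta_*}\qquad\text{and}\qquad\mathbb E\|\tilde f-f\|^2\le C\Big(\frac1T+(\ln n)^{10\alpha}\,\delta^{2\alpha\beta_*}\Big).$$

## 3 Minimax rates and the critical sampling step

### 3.1 Lower bounds

A lower bound requires the class to be large enough. We use the following condition, in which $L_0$ is a constant depending only on $\alpha$ and $H$, fixed in Section 5.3.

**B** $\quad L\ge L_0$, and $q(v)\ge L_0\,v^{-H}e^{-v/2}$ for all $v>0$.

**Theorem 4.** *Assume (1.1), (1.2) and B. Then:*

1. *$R_n\ge c/T$ for large $n$.*
2. *For each integer $r\ge1$ there is $c_r>0$ such that $R_n\ge c_r\,\delta^{2\alpha\beta_r}$ for large $n$ (depending on $r$).*
3. *$R_n\ge c\,(\ln n)^{-C}\delta^{2\alpha\beta_\infty}$ for large $n$.*

Either $\beta_*=\beta_r$ for some $r$, or $\beta_*=\beta_\infty$. Theorems 3 and 4 therefore determine the minimax rate.

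**Corollary 5.** *Assume (1.1), (1.2) and B. For large $n$,*

$$c\Big(\frac1T+(\ln n)^{-C}\delta^{2\alpha\beta_*}\Big)\le R_n\le C\Big(\frac1T+(\ln n)^{10\alpha}\delta^{2\alpha\beta_*}\Big).$$

### 3.2 When does the super optimal rate survive?

Let the noise level be fixed, and write $\delta=T^{-\gamma}$, so that $\gamma=1/\theta$. Define

$$\kappa_r=\min\Big\{2r+1,\ 2+\frac1r+\frac{(r-1)(r+\alpha)}{r^2H}\Big\},\qquad\kappa=\kappa(\alpha,H)=\sup_{r\ge1}\kappa_r .$$

**Corollary 6.** *Assume (1.1) and (1.2) with $s=0$.*

1. *If $\gamma>\kappa/(2\alpha)$, then, uniformly on $\mathcal X$,*
$$\mathbb E\|\tilde f-f\|^2=O(1/T)\qquad\text{and}\qquad\mathbb E\|\tilde f-\hat f_h\|^2=o(1/T).$$
2. *If $\gamma<\kappa/(2\alpha)$ and B holds, there is $\eta>0$ such that $R_n\ge T^{-1+\eta}$ for large $n$.*

Thus, above the threshold, the noise has no first order effect: $\tilde f$ is equivalent to the projection estimator computed from the unobserved values $X_{k\delta}$. Without noise, Proposition 2 gives the rate $1/T$ as soon as $\gamma\ge1/(2\alpha)$. The factor $\kappa$ is therefore the price of the noise, in the exponent of the sampling frequency.

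## 4 The threshold: discussions and examples

### 4.1 The regimes

**Proposition 7.** *Fix $H\in\,]0,1[$.*

1. *If $\alpha\le1-H$, then $\kappa=2+1/H$.*
2. *If $\alpha>1-H$, then $\kappa>2+1/H$ and the supremum is attained. On this range, $\alpha\mapsto\kappa$ is continuous and piecewise affine, with infinitely many break points accumulating at $1-H$.*
3. *$\kappa\sim\sqrt{2\alpha/H}$ as $\alpha\to\infty$.*

For very regular densities, the critical exponent of the step is thus about $(2H\alpha)^{-1/2}$, compared with $(2\alpha)^{-1}$ for exact data. Also, $\kappa$ tends to infinity as $H\to0$. The irregularity of the paths, which is the source of the super optimal rate, becomes an obstacle when the measurements are noisy.

**Example 1.** For $H=1/2$, the roughness of a diffusion, we obtain the following values.

| $\alpha$ | maximizing $r$ | $\kappa$ | critical $\gamma$ | $1/(2\alpha)$ |
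|---|---|---|---|---|
| $1/2$ | none ($r\to\infty$) | $4$ | $4$ | $1$ |
| $1$ | $4$ | $33/8$ | $33/16$ | $1/2$ |
| $2$ | $3$ | $41/9$ | $41/36$ | $1/4$ |
| $3$ | $2$ and $3$ | $5$ | $5/6$ | $1/6$ |
| $5$ | $3$ | $53/9$ | $53/90$ | $1/10$ |
| $10$ | $4$ | $15/2$ | $3/8$ | $1/20$ |

For $\alpha=1$, the rate $1/T$ is decided by the fourth moment of oscillations which are individually far below the noise.

### 4.2 Scope of the results

The estimator uses $\tau$, $H$ and $\alpha$, but not $L$ or $q$. Since the classes are nested, an estimator which reaches $1/T$ for some $\alpha$ also reaches it for all larger $\alpha$. We do not study adaptation otherwise.

The exact logarithmic factors remain open. So does the question of whether $R_n=O(1/T)$ at the boundary $\gamma=\kappa/(2\alpha)$.

The processes used for parts 2 and 3 of Theorem 4 are small random deformations of a Gaussian process, which is the Ornstein-Uhlenbeck process when $H=1/2$. They are not required to be Markovian. Theorem 3 applies to every diffusion in $\mathcal X$, but we do not claim that it is optimal on a subclass of diffusions.

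## 5 Proofs

### 5.1 Proof of Proposition 2

We introduce the Cauchy density

$$K_h(y)=\frac{h}{\pi(h^2+y^2)}=\frac1{2\pi}\int e^{-h|\xi|+i\xi y}d\xi .$$

By A2 and the monotonicity of $q$,

$$\sum_{k\ge1}\iint K_h(x-y)\,|g_{k\delta}(x,y)|\,dx\,dy\le\sum_{k\ge1}q(k\delta)\le\frac1\delta\int_0^\infty q .\tag{5.1}$$

Since $\mathbf 1_{|\xi|\le1/h}\le e^{1-h|\xi|}$, Parseval's identity and (5.1) give

$$\mathbb E\|\hat f_h-\Pi_hf\|^2\le\frac e{2\pi}\int e^{-h|\xi|}\,\mathrm{Var}\Big(\frac1N\sum_{k=1}^Ne^{i\xi X_{k\delta}}\Big)d\xi\le\frac eN\Big(\frac1{\pi h}+\frac2\delta\int_0^\infty q\Big).$$

Adding the squared bias, which is bounded by A1, ends the proof. □

### 5.2 Proof of Theorem 3

We take $n$ large and write $h_0=\delta^{\beta_*}$, $|\mathbf m|=\sum_j m_j$ and $\mathbf m!=\prod_j m_j!$.

**Step 1: the parameters.** We have $\delta\le h\le1$ and $J\le C\ell$. If $\beta_*\le s$, then $J=0$. Hence $J\ge1$ implies $\beta_*\le H(1+2s)/(2H+1)$. In that case $2^J<2\tau^2/h^2$, so that

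$$w_1\le\dots\le w_J\le\ell^4(2\tau^2\delta)^Hh^{-2H-1}\le C/\ell\le1/2 .$$

Consequently $2^J\delta\le1$ and $N\ge n/2$. The set $\mathcal M$ is finite, and it contains every $\mathbf p\le\mathbf m$ whenever it contains $\mathbf m$.

Let $\Omega$ be the event on which $|X_{k\delta}-X_{k'\delta}|\le\ell^2(|k-k'|\delta)^H$ for all $k,k'\le n$ with $|k-k'|\delta\le1$. By A3,

$$\mathbb P(\Omega^c)\le2n^2e^{-\ell^2/L}.$$

Now $|d_jX(k)|$ is at most the oscillation of the sample over $B_j(k)$. On $\Omega$ we therefore have

$$|d_jX(k)|\le\frac{hw_j}{\ell^2},\qquad|X_{k\delta}-\bar X_J(k)|\le\sum_{j=1}^J|d_jX(k)|\le h.\tag{5.2}$$

**Step 2: expansion in the noise.** There is one variable $\bar\varepsilon_J$ for each block of level $J$. Up to its sign, there is one variable $d_j\varepsilon$ for each block of level $j$. By the orthogonality of the Haar basis, these variables are independent centred Gaussian variables, with variances $2^{-J}$ and $2^{-j}$ respectively.

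The generating function gives

$$\frac{\mathrm{He}_m(x+y;\sigma^2)}{m!}=\sum_{p\le m}\frac{x^{m-p}}{(m-p)!}\,\frac{\mathrm{He}_p(y;\sigma^2)}{p!}.$$

For $|\xi|\le1/h$, it follows that

$$\check f^*(\xi)=\sum_{\mathbf p\in\mathcal M}\frac1N\sum_{k=1}^Nc_{\mathbf p}(k)\,E(k)\,Q_{\mathbf p}(k),\tag{5.3}$$

where

$$E(k)=e^{i\xi\tau\bar\varepsilon_J(k)+2^{-J}\tau^2\xi^2/2},\qquad Q_{\mathbf p}(k)=\prod_j\frac{(i\xi)^{p_j}}{p_j!}\mathrm{He}_{p_j}\big(\tau d_j\varepsilon(k);2^{-j}\tau^2\big),$$

$$c_{\mathbf p}(k)=e^{i\xi\bar X_J(k)}\sum_{\mathbf m\in\mathcal M,\ \mathbf m\ge\mathbf p}\ \prod_j\frac{(i\xi\,d_jX(k))^{m_j-p_j}}{(m_j-p_j)!}.$$

Since $2^{-J}\tau^2\xi^2\le1$, we have

$$\mathbb EE(k)=1,\qquad |E(k)|^2\le e,\qquad \mathrm{Var}\,E(k)\le\frac{2\tau^2}{2^Jh^2}.$$

The $Q_{\mathbf p}$ with $\mathbf p\ne0$ are centred and independent of the $E(k)$'s. Moreover

$$\mathbb E|Q_{\mathbf p}(k)|^2\le\prod_j\Big(\frac{\tau^2}{2^jh^2}\Big)^{p_j}.$$

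Finally, $|c_{\mathbf p}(k)|\le e$ on $\Omega$, by (5.2).

**Step 3: the conditional bias.** By (5.3), $\mathbb E(\check f^*(\xi)\mid X)=N^{-1}\sum_kc_0(k)$. If $\mathcal M$ is replaced by $\mathbb N^J$ in this expression, it becomes $\hat f_h^*(\xi)$. Thus, on $[-1/h,1/h]$,

$$\hat f_h^*(\xi)-\mathbb E(\check f^*(\xi)\mid X)=\sum_{\mathbf m\notin\mathcal M}\frac{(ih\xi)^{|\mathbf m|}}{\mathbf m!}\,\frac1N\sum_{k=1}^Ne^{i\xi\bar X_J(k)}\prod_j\Big(\frac{d_jX(k)}h\Big)^{m_j}.\tag{5.4}$$

On $\Omega$, and for $\mathbf m\notin\mathcal M$, the last product has modulus at most $h_0^\alpha\,\ell^{-2|\mathbf m|}$.

We have $K_h(y')\le9K_h(y)$ whenever $|y-y'|\le2h$. Together with (5.2), this shows that on $\Omega$, for any numbers $z_k$ with $|z_k|\le1$,

$$\frac1{2\pi}\int_{-1/h}^{1/h}\Big|\frac1N\sum_kz_ke^{i\xi\bar X_J(k)}\Big|^2d\xi\le\frac e{N^2}\sum_{k,k'}K_h\big(\bar X_J(k)-\bar X_J(k')\big)\le9e\,\Gamma,$$

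where $\Gamma=N^{-2}\sum_{k,k'}K_h(X_{k\delta}-X_{k'\delta})$. By (5.1),

$$\mathbb E\Gamma\le\|f\|^2+\frac C{Nh}+\frac C{N\delta}\le C.$$

We apply the triangle inequality in (5.4) and use $\sum_{\mathbf m}\ell^{-2|\mathbf m|}/\mathbf m!=e^{J/\ell^2}\le e$. This gives

$$\mathbb E\big(\mathbf 1_\Omega\|\hat f_h-\mathbb E(\check f\mid X)\|^2\big)\le Ch_0^{2\alpha}.\tag{5.5}$$

**Step 4: the conditional variance.** We work conditionally on $X$, on $\Omega$.

The expectation $\mathbb E\big(Q_{\mathbf p}(k)\overline{Q_{\mathbf p'}(k')}\big)$ is a product over the levels $j$. By the orthogonality of the Hermite polynomials, it vanishes unless $\mathbf p=\mathbf p'$ and $B_j(k)=B_j(k')$ for every $j$ with $p_j\ge1$. So the terms of (5.3) corresponding to different indices $\mathbf p$ are uncorrelated.

For $\mathbf p\ne0$, at most $N2^{j(\mathbf p)}$ pairs $(k,k')$ contribute, where $j(\mathbf p)=\min\{j:p_j\ge1\}$. For $\mathbf p=0$, at most $N2^J$ pairs contribute to the variance. Integrating over $\xi$, we get

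$$\mathbb E\big(\|\check f-\mathbb E(\check f\mid X)\|^2\mid X\big)\le\frac C{nh}\Big[\frac{\tau^2}{h^2}+\sum_{\mathbf p\in\mathcal M\setminus\{0\}}2^{j(\mathbf p)}\prod_j\Big(\frac{\tau^2}{2^jh^2}\Big)^{p_j}\Big].\tag{5.6}$$

Take $\mathbf p\in\mathcal M$ with $|\mathbf p|=r\ge1$, and set

$$\bar\jmath=\frac1r\sum_jj\,p_j,\qquad u=2^{\bar\jmath}\delta .$$

Since $j(\mathbf p)\le\bar\jmath$, the contribution of $\mathbf p$ to (5.6) is at most $CV_r(h,u)$. The condition $\mathbf p\in\mathcal M$ reads $(u^H/(\ell h_0))^r\ge h_0^\alpha$. As $u\ge\delta$, it implies $u\ge u_r(h_0)$. Using (2.2) and $\beta_*\le\beta_r$, we obtain

$$V_r(h,u)\le\ell^{-10r}\,V_r(h_0,u_r(h_0))\le(\tau_0^2\ell^{-10})^r\,h_0^{2\alpha}.$$

The first term in (5.6) equals $CV_1(h,u)$ for every $u$, so it obeys the same bound with $r=1$. There are at most $J^r\le(C\ell)^r$ indices with $|\mathbf p|=r$. Summing over $r$, we see that (5.6) is at most $Ch_0^{2\alpha}$.

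**Step 5: conclusion.** The estimator $\tilde f$ is the projection of $\check f$ on the ball of radius $n$. This ball contains $\hat f_h$, because $\|\hat f_h\|^2\le1/(\pi h)$. Hence

$$\|\tilde f-\hat f_h\|\le\min\big(\|\check f-\hat f_h\|,\,2n\big).$$

The first inequality of the theorem now follows from (5.5), Step 4 and the bound on $\mathbb P(\Omega^c)$. The second follows from Proposition 2, since $h\ge\delta$ and $N\ge n/2$. □

### 5.3 Tools for the lower bounds

We write $\mathrm{KL}$ for the Kullback-Leibler divergence. We use Assouad's lemma in the following form (see Tsybakov (2009), Chapter 2).

Let processes of $\mathcal X$ be indexed by $\omega\in\{0,1\}^D$, and let $I_0,\dots,I_{D-1}$ be disjoint sets. Assume that:

- the restriction of the marginal density to $I_j$ depends only on $\omega_j$;
- its two possible values are at squared distance at least $d$ in $\mathbb L_2(I_j)$;
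- whenever $\omega$ and $\omega'$ differ in one coordinate, the laws of $(Y_k)$ have divergence at most $1/2$ in one direction.

Then

$$R_n\ge Dd/8.\tag{5.7}$$

The next lemma is the usual moment matching bound, written for vectors.

**Lemma 8.** *Let $U_0,U_1$ be random vectors with Euclidean norm at most $\mu\le1$. Assume that $\mathbb EU_0=0$ and that $\mathbb EU_0^{\otimes m}=\mathbb EU_1^{\otimes m}$ for $1\le m<r$. If $\varepsilon$ is an independent standard Gaussian vector, then*

$$\mathrm{KL}(U_1+\varepsilon\,\|\,U_0+\varepsilon)\le18\,\mu^{2r}.$$

*Proof.* Let $p_0,p_1,\phi$ be the densities of $U_0+\varepsilon$, $U_1+\varepsilon$ and $\varepsilon$. Jensen's inequality gives $p_0\ge e^{-1/2}\phi$. Since $\int\phi(y-z)\phi(y-z')/\phi(y)\,dy=e^{\langle z,z'\rangle}$, we have

$$\int\frac{(p_1-p_0)^2}{\phi}=\sum_{m\ge r}\frac{|\mathbb EU_1^{\otimes m}-\mathbb EU_0^{\otimes m}|^2}{m!}\le4e\,\mu^{2r}.$$

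The divergence is at most $\int(p_1-p_0)^2/p_0\le4e^{3/2}\mu^{2r}$. □

**The base process.** Let $Z$ be the centred stationary Gaussian process with variance one and spectral density proportional to $(1+\xi^2)^{-H-1/2}$. Its correlation $\rho$ is a Matérn function (see Stein (1999), Chapter 2). It is positive and decreasing, $1-\rho(v)$ is of exact order $v^{2H}$ on $]0,1]$, and $\rho(v)=O(v^{H-1/2}e^{-v})$ at infinity.

Let $\varphi$ be the standard Gaussian density. Given $Z_0=x$, the variable $Z_v$ has law $\mathcal N(\rho(v)x,1-\rho(v)^2)$. Therefore

$$\int\sup_yf^Z_v(x,y)\,dx=\big(2\pi(1-\rho(v)^2)\big)^{-1/2}.$$

For $v\ge1$, differentiating the conditional density in $\rho$ gives $\sup_y|g^Z_v(x,y)|\le C\rho(v)(1+|x|)\varphi(x)$. Hence, with $C$ depending only on $H$,

$$\int\sup_yf_v^Z\,dx\le Cv^{-H}\quad(v\le1),\qquad\int\sup_y|g_v^Z|\,dx\le Cv^{-H}e^{-v/2}\quad(v>0).\tag{5.8}$$

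**Random deformations.** Let $\delta\le u\le1/6$ and $0<a\le u^H$. Take a Poisson process of intensity $1/u$ on $\mathbb R$, and keep the points which have no other point within distance $2u$. Denote the retained points by $(t_b)$. Their intensity is $e^{-4}/u$.

Attach to these points independent copies $W_b$ of a random $C^1$ function $W$ such that $|W|\le1$ and $a|W'|\le1/3$. All this is independent of $Z$. Let $G$ be a deterministic $C^1$ function with $3/4\le G'\le4/3$. With $\Delta(y)=(1-|y|)_+$, define

$$X_t=\Psi_t(Z_t),\qquad\Psi_t(z)=G(z)+a\sum_b\Delta\Big(\frac{t-t_b}u\Big)W_b(G(z)).\tag{5.9}$$

At each time, at most one term of the sum is nonzero. The process $X$ is stationary, and

$$X_0\overset{d}{=}G(Z_0)+aS\,W(G(Z_0)),\tag{5.10}$$

where $S=\sum_b\Delta(t_b/u)$, and where $S$, $W$ and $Z_0$ are independent. We have $0\le S\le1$ and, by Campbell's formula,

$$\mathbb ES^m=\frac{2e^{-4}}{m+1},\qquad m\ge1 .$$

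**Lemma 9.** *There is a constant $L_1$, depending only on $H$, such that every process (5.9) satisfies A2 with $q(v)=L_1v^{-H}e^{-v/2}$, and A3 with $L=L_1$.*

*Proof.* We have $1/2\le\Psi_t'\le2$, and in particular $f\le2\sup\varphi\le1$. By a change of variables, taking the image of a signed density $g$ under $(\Psi_0,\Psi_v)$ multiplies $\int\sup_y|g(x,y)|dx$ by at most $2$.

If $v\le6u$, we condition on $(\Psi_0,\Psi_v)$ and get

$$\int\sup_y|g_v|\,dx\le2\int\sup_yf_v^Z\,dx+1.$$

The map $\Psi_t$ depends only on the marked Poisson points within distance $3u$ of $t$. So, if $v>6u$, the maps $\Psi_0$ and $\Psi_v$ are independent. Then $g_v$ is the expectation of the image of $g_v^Z$, and

$$\int\sup_y|g_v|\,dx\le2\int\sup_y|g_v^Z|\,dx.$$

In both cases A2 follows from (5.8).

Next, $|\Psi_v(z)-\Psi_0(z)|\le a\min(2,v/u)\le2v^H$. Hence $|X_v-X_0|\le2|Z_v-Z_0|+2v^H$, which gives A3. □

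The constant $L_0$ of Condition B is the maximum of $L_1$ and of the constants, depending only on $\alpha$, which appear below when A1 is checked.

**Divergences.** In all comparisons between processes of the form (5.9), the function $G$ and the law of $(Z,(t_b))$ will be the same under the different hypotheses. The divergence between the laws of $(Y_k)$ is then at most the expected conditional divergence given $(Z,(t_b))$.

Given $(Z,(t_b))$, the variables $(Y_k-G(Z_{k\delta}))/\tau$ split into independent groups, one for each interval $]t_b-u,t_b+u[$. The remaining variables are pure noise. Each group has at most $3u/\delta$ elements. It is the sum of a standard Gaussian vector and of a signal whose squared norm is at most

$$\Lambda=\frac{3a^2u}{\tau^2\delta}.\tag{5.11}$$

### 5.4 Proof of Theorem 4

**Part 1.** We compare $Z$ and $Z+m$, where $m=c/\sqrt T$. Under B, both belong to $\mathcal X$. Their marginal densities are at squared distance of order $m^2$.

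Adding noise can only decrease the divergence, which is therefore at most

$$\frac{m^2}2\,\sup_{z\ne0}\frac{(\sum_kz_k)^2}{\mathrm{Var}(\sum_kz_kZ_{k\delta})}.$$

Choose a smooth compactly supported function $g$, equal to $1$ on $[0,T]$, with $\|g\|^2+\|g''\|^2\le CT$. Fourier inversion and the Cauchy-Schwarz inequality give

$$\Big(\sum_kz_k\Big)^2=\Big(\sum_kz_kg(k\delta)\Big)^2\le C\,\mathrm{Var}\Big(\sum_kz_kZ_{k\delta}\Big)\int|g^*(\xi)|^2(1+\xi^2)^{H+1/2}d\xi .$$

The last integral is at most $CT$. For $c$ small enough, (5.7) applies with $D=1$ and gives the result.

**Part 2.** Fix $r\ge1$. The constants may now depend on $r$, but not on the small number $c_0\in\,]0,1]$ chosen below. Set

$$D=\lceil\delta^{-\beta_r}\rceil,\qquad h=1/D,\qquad\lambda=c_0h^{\alpha/r},\qquad a=\lambda h,\qquad u=u_r(h).$$

Then $a\le u^H$, and $h$, $\lambda$ and $u$ tend to $0$.

Let $\nu_0$ be the uniform law on $[-1,1]$. Let $\nu_1$ have density $(1+P_r)/2$ on $[-1,1]$, where $P_r$ is the Legendre polynomial of degree $r$. These two laws have the same moments of order less than $r$, and different moments of order $r$.

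Fix a nonzero $\psi\in C_c^\infty(]0,1[)$ with $0\le\psi\le1$, and let $I_j=[jh,(j+1)h[$ for $0\le j<D$. Under the hypothesis $\omega\in\{0,1\}^D$, we take

$$W(z)=\sum_{j=0}^{D-1}\zeta_j\,\psi(z/h-j),\qquad\zeta_j\sim\nu_{\omega_j}\ \text{independent}.$$

The moments of order less than $r$ would by themselves make the density too rough for A1. We choose $G$ so as to cancel their effect.

*The choice of $G$.* For small $t$, the map $y\mapsto y+t\psi(y)$ is a diffeomorphism of $[0,1]$. For a smooth function $\chi$, let $A_t\chi$ be the density of the image of the measure $\chi(y)dy$ under this map. The inverse map is smooth in $(t,y)$. Hence Taylor's formula gives, for all integers $m,p\ge0$,

$$\Big\|A_t\chi-\sum_{k=0}^p\frac{(-t)^k}{k!}(\psi^k\chi)^{(k)}\Big\|_{C^m}\le C_{m,p}\,|t|^{p+1}\|\chi\|_{C^{m+p+1}}.\tag{5.12}$$

The coefficients are identified by expanding $\int g(y+t\psi(y))\chi(y)dy$ for test functions $g$.

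For $\iota\in\{0,1\}$, put $\mathcal A_\iota\chi=\mathbb EA_{\lambda S\zeta}\chi$, where $\zeta\sim\nu_\iota$ is independent of $S$. Let $\mathcal Q=\mathrm{Id}-\mathcal A_0$. The function $\mathcal Q\chi$ has integral zero and vanishes outside the support of $\psi$. By (5.12),

$$\|\mathcal Q\chi\|_{C^m}\le C_m\,\lambda\,\|\chi\|_{C^{m+1}}.$$

The functions $\chi_j(y)=\varphi(h(j+y))$ are bounded in each $C^m([0,1])$, uniformly in $j$ and $h$. Define

$$\tilde\chi_j=\sum_{k=0}^r\mathcal Q^k\chi_j .$$

In each $C^m$, uniformly in $j$,

$$\tilde\chi_j=\chi_j+O(\lambda),\qquad\mathcal A_0\tilde\chi_j=\chi_j-\mathcal Q^{r+1}\chi_j=\chi_j+O(\lambda^{r+1}).\tag{5.13}$$

Let $\tilde\varphi(x)=\tilde\chi_j(x/h-j)$ on $I_j$, and $\tilde\varphi=\varphi$ elsewhere. For large $n$ this is a smooth positive density, which gives each $I_j$ the same mass as $\varphi$ does.

Let $G$ be the increasing map such that $G(Z_0)$ has density $\tilde\varphi$. It maps each $I_j$ onto itself and is the identity outside $[0,1]$. Moreover $G'=\varphi/(\tilde\varphi\circ G)$ tends to $1$ uniformly. So Lemma 9 applies for large $n$.

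*The marginal densities.* By (5.10), the marginal density $f^\omega$ equals $(\mathcal A_{\omega_j}\tilde\chi_j)(x/h-j)$ on $I_j$, and equals $\varphi$ outside $[0,1]$. By (5.12) and the matching of moments, in each $C^m$,

$$(\mathcal A_1-\mathcal A_0)\tilde\chi_j=b_r\,\lambda^r(\psi^r\tilde\chi_j)^{(r)}+O(\lambda^{r+1}),\tag{5.14}$$

where

$$b_r=\frac{(-1)^r}{r!}\,\mathbb ES^r\int z^r\,d(\nu_1-\nu_0)(z)\ne0 .$$

We have $\tilde\chi_j=\varphi(jh)+O(h+\lambda)$ in $C^r$, with $\varphi(jh)\ge\varphi(1)$. Also $(\psi^r)^{(r)}$ is not identically zero. Therefore the two possible restrictions of $f^\omega$ to $I_j$ are at squared distance at least

$$d=c\,h\,\lambda^{2r}.$$

Take an integer $m>\alpha$. By (5.13) and (5.14), the smooth function $g=f^\omega-\varphi$ satisfies $\|g\|\le C\lambda^r$ and $\|g^{(m)}\|\le C\lambda^rh^{-m}$. Consequently, for all $h'>0$,

$$\|g-\Pi_{h'}g\|\le C\lambda^r\min\{1,(h'/h)^m\}\le Cc_0^r\,(h')^\alpha .$$

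We choose $c_0$ so small that $Cc_0^r\le1$. Then A1 holds with a constant depending only on $\alpha$. Under B, all the processes therefore belong to $\mathcal X$.

*The divergences.* Since $h\le\delta^{\beta_r}$, (2.2) gives $V_r(h,u)\ge\tau_0^{2r}h^{2\alpha}$. By (5.11), and decreasing $c_0$ if necessary,

$$\Lambda^r\,\frac{Th}u=\frac{3^r\lambda^{2r}}{V_r(h,u)}\le\Big(\frac{3c_0^2}{\tau_0^2}\Big)^r\le\frac1{12}.\tag{5.15}$$

We have $\Phi_r(1+\theta)>\theta+3r$, so $\beta_r<1+\theta$ and $nh\to\infty$. Since $u\le\max(\delta,h)$, it follows that $Th/u\ge1$ for large $n$. Thus (5.15) also gives $\Lambda\le1$.

Given $(Z,(t_b))$, split each group $b$ further, according to the interval $I_j$ which contains $G(Z_{k\delta})$. The resulting subgroups are independent. The signal in the subgroup $(b,j)$ is $\zeta_{b,j}v_{b,j}$, where $\zeta_{b,j}\sim\nu_{\omega_j}$ and $v_{b,j}$ is a function of $(Z,(t_b))$. We have $|v_{b,j}|^2\le\Lambda$, and

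$$\mathbb E\sum_b|v_{b,j}|^2\le\frac{na^2}{\tau^2}\,\mathbb P(Z_0\in I_j)\le\frac{\Lambda Th}{3u}.$$

Changing $\omega_j$ affects only the subgroups $(b,j)$. By Lemma 8 and (5.15), the divergence of the law with $\omega_j=1$ with respect to the law with $\omega_j=0$ is at most

$$18\,\mathbb E\sum_b|v_{b,j}|^{2r}\le6\,\Lambda^r\,\frac{Th}u\le\frac12 .$$

Inequality (5.7) now gives $R_n\ge c\lambda^{2r}\ge c_r\,\delta^{2\alpha\beta_r}$.

**Part 3.** Here the order $r$ grows with $n$, and we use a construction whose marginal density is explicit. Recall that $\ell=\ln n$. Set

$$A=\frac{2(1+\theta)}{\alpha\beta_\infty},\qquad a=\ell^{-A}\delta^{\beta_\infty},\qquad h=\ell a,\qquad u=\max(\delta,a^{1/H}).$$

Let $r$ be the largest even integer such that $(2\ell)^{-r}\ge h^{\alpha/2}$. Then $r\sim\ell/(A\ln\ell)$.

In (5.9) we take $G=\mathrm{Id}$ and $W(z)=\sin(U+z/h)$. Under hypothesis $0$, the variable $U$ is uniform on $[0,2\pi]$. Under hypothesis $1$, it has density $(1+p\cos ry)/(2\pi)$ on this interval, where $p\in[0,1]$ is chosen below. Lemma 9 applies for large $n$.

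*The marginal densities.* Denote them by $f^0$ and $f^1$, and let $\xi_0=r/h$. Let $\mathcal J_m$ be the Bessel functions. From (5.10) and the expansion $e^{iz\sin y}=\sum_{m\in\mathbb Z}\mathcal J_m(z)e^{imy}$, we get

$$(f^0)^*(\xi)=\mathbb E\mathcal J_0(\xi aS)\,e^{-\xi^2/2},$$

$$(f^1-f^0)^*(\xi)=\frac p2\,\mathbb E\mathcal J_r(\xi aS)\Big(e^{-(\xi-\xi_0)^2/2}+e^{-(\xi+\xi_0)^2/2}\Big).$$

For real $z$ we have $|\mathcal J_m(z)|\le|z/2|^m/m!$ (Watson (1944), Section 3.31). The power series of $\mathcal J_r$ also shows that $\mathcal J_r(z)\ge\frac12(z/2)^r/r!$ when $z^2\le2(r+1)$.

Put $M=\mathbb E(\xi_0aS/2)^r/r!$. Since $\xi_0a=r/\ell$ and $r^r\ge r!$, for large $n$ we have

$$M\ge\frac{2e^{-4}}{r+1}\,(2\ell)^{-r}\ge h^\alpha\ge\xi_0^{-\alpha}.$$

We may therefore take $p=\xi_0^{-\alpha}/M$.

With $t=|\xi|-\xi_0$, we have $(|\xi|/\xi_0)^r\le e^{h|t|}\le e^{|t|}$. Hence

$$|(f^0)^*(\xi)|\le e^{-\xi^2/2},\qquad|(f^1-f^0)^*(\xi)|\le\xi_0^{-\alpha}\,e^{|t|-t^2/2}.$$

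For both densities, $\int(1+|\xi|)^{2\alpha}|f^*(\xi)|^2d\xi$ is thus bounded by a constant depending only on $\alpha$. This gives A1.

For $\xi\in[\xi_0,\xi_0+1]$, we have $(\xi aS)^2\le4r^2/\ell^2\le2(r+1)$. On this interval, therefore, $(f^1-f^0)^*(\xi)\ge e^{-1/2}\xi_0^{-\alpha}/4$. Since $r\le\ell$, we obtain

$$\|f^1-f^0\|^2\ge c\,\xi_0^{-2\alpha}\ge c\,a^{2\alpha}.$$

*The divergence.* Given $(Z,(t_b))$, each coordinate of the signal in group $b$ is a linear combination of $\cos U_b$ and $\sin U_b$. The signal is therefore centred under hypothesis $0$. Its moments of order less than $r$ are the same under both hypotheses, because $\cos ry$ is orthogonal to the trigonometric polynomials of degree less than $r$.

We have $\beta_\infty\ge s$ and $(2+1/H)\beta_\infty\ge1+2s$. So (5.11) gives $\Lambda\le3\tau_0^{-2}\ell^{-2A}$, and hence $\Lambda^r\le n^{-2+o(1)}$. There are at most $n$ nonempty groups. By Lemma 8, the divergence is at most $18n\Lambda^r$, which tends to $0$.

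Inequality (5.7) with $D=1$ gives $R_n\ge c\,\ell^{-2\alpha A}\delta^{2\alpha\beta_\infty}$. □

### 5.5 Proof of Corollary 6

For $s=0$, formula (2.1) shows that $2\alpha\beta_r-\theta$ has the sign of $2\alpha\gamma-\kappa_r$. Moreover $\kappa_r\to2+1/H=1/\beta_\infty$.

Suppose that $2\alpha\gamma>\kappa$. Then every $\beta_r$, and also their limit $\beta_\infty$, exceeds $\theta/(2\alpha)$. Hence $2\alpha\beta_*>\theta$, and part 1 follows from Theorem 3.

Suppose that $2\alpha\gamma<\kappa$. Then $2\alpha\beta_r<\theta$ for some $r$, and part 2 follows from part 2 of Theorem 4. □

### 5.6 Proof of Proposition 7

Write

$$\kappa_r=\min\Big\{2r+1,\ 2+\frac1H+e_r\Big\},\qquad e_r=\frac{\alpha(1-1/r)-(1-H)}{rH}.$$

Note that $e_r\to0$ as $r\to\infty$, uniformly for bounded $\alpha$.

If $\alpha\le1-H$, all the $e_r$ are negative. This proves part 1.

If $\alpha>1-H$, then $e_r>0$ for large $r$, so $\kappa>2+1/H$. Since $\kappa$ is nondecreasing in $\alpha$, only finitely many values of $r$ compete on each compact subset of $]1-H,\infty[$. So the supremum is attained, and $\kappa$ is continuous and piecewise affine on this interval.

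A maximizing $r$ satisfies $e_r>0$, that is, $r>\alpha/(\alpha-1+H)$. It therefore tends to infinity as $\alpha\downarrow1-H$. For such $r$, the minimum defining $\kappa_r$ is the second term, whose slope in $\alpha$ is $(r-1)/(r^2H)$. These slopes are positive and tend to zero, so infinitely many of them occur. This proves part 2.

Finally,

$$\kappa_r\le2+\frac1H+\min\Big\{2r,\frac\alpha{rH}\Big\}\le2+\frac1H+\sqrt{\frac{2\alpha}H},$$

while the choice $r=\lceil\sqrt{\alpha/(2H)}\,\rceil$ gives $\kappa_r\sim\sqrt{2\alpha/H}$ as $\alpha\to\infty$. This proves part 3. □
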